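# Optimality of Cheeger Rounding for Joint Block Diagonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a family of symmetric $n\times n$ matrices can be split, in polynomial time, into two nearly invariant subspaces of unknown dimensions. This task underlies independent subspace analysis and is the matrix analogue of sparsest cut. A spectral algorithm approximates the optimal error per separated dimension within a factor $2n$. We prove that a factor $n^{1-\varepsilon}$ is NP-hard, already for two matrices. We also prove that the square root loss in the quantum Cheeger inequality cannot be avoided by any efficient algorithm unless P = NP. The first result extends to the Gaussian likelihood criterion with arbitrary unmixing matrices.

## 1 Introduction

Many learning problems ask for a change of basis that separates the data into groups of variables with little interaction. Examples include independent subspace analysis (Cardoso, 1998; Theis, 2006), the separation of nonstationary sources (Lahat et al., 2012) and regression under distribution shift (Lazzaretto et al., 2024). They lead to *joint block diagonalization*: given symmetric matrices, find an orthonormal basis in which all of them are nearly block diagonal.

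We consider the basic case of two blocks whose sizes are not prescribed. If the blocks had to be spanned by coordinate vectors, this would be the sparsest cut problem on a graph. There, spectral partitioning turns an optimal value $\delta$ into $O(\sqrt\delta)$, and convex relaxations achieve ratios $O(\log n)$ and $O(\sqrt{\log n})$ (Leighton and Rao, 1999; Arora et al., 2009). The spectral guarantee is known to extend to matrices. To our knowledge, it was open whether the stronger guarantees extend as well.

We show that they do not. The spectral algorithm has ratio $2n$, while a ratio $n^{1-\varepsilon}$ is NP-hard and a ratio $n/\log^6 n$ would contradict the Exponential Time Hypothesis (ETH). For normalized families, it is NP-hard to distinguish an optimal value $\delta$ from $\Omega(\sqrt\delta)$. The reason is that a projection can rotate along a chain of $L$ sites at a total cost $O(1/L)$, whereas changing its rank costs at least $1$. Such a chain enforces a linear equation between ranks, and these equations can encode satisfiability.

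**Related work.** Exact block structure can be recovered from the matrices that commute with the family. Maehara and Murota (2011) use nearly commuting matrices in the noisy case, with error bounds that depend on eigenvalue gaps. Other algebraic and iterative methods are given by Cai and Liu (2017) and Li et al. (2026). For blocks of size one, He and Kressner (2024) obtain a polynomial approximation factor.

Our normalized objective is, up to a factor $2$, the quantum edge expansion of Hastings (2007), who proved its Cheeger inequality (see also Li et al., 2022). For graphs, Raghavendra et al. (2012) showed that the square root loss is optimal under the Small-Set Expansion Hypothesis. Our matrix analogue needs only P ≠ NP.

The reduction borrows two ideas from operator theory: the gradual exchange of two basis vectors (Berg, 1975), and rank obstructions to projections in algebras of matrix-valued paths (e.g. Jiang and Su, 1999). It also uses expander replacement (Papadimitriou and Yannakakis, 1991) and quantum expanders built from group representations (Harrow, 2008).

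**Paper outline.** Section 2 collects background. Section 3 states the problem and proves the upper bounds, which are short. Section 4 contains our main results, the lower bounds. Section 5 extends them to independent subspace analysis.

## 2 Preliminaries

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Distances between matrices are Frobenius distances. We set $[A,X]=AX-XA$ and denote the all-ones matrix by $J$. In the upper bounds, eigenproblems and semidefinite programs are treated as solved exactly. The lower bounds concern rational inputs in the Turing model.

### 2.1 Projections

All projections are orthogonal. A *split* is a projection other than $0$ and $I$. For a projection $P\in\mathbb S^n$, let $\mu(P)=\min(\operatorname{rank}P,\,n-\operatorname{rank}P)$. For two projections, $\operatorname{tr}(PQ)$ is at most the smaller rank, so
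$$|\mu(P)-\mu(Q)|\le|\operatorname{rank}P-\operatorname{rank}Q|\le\|P-Q\|^2. \tag{1}$$

Let $X\in\mathbb S^n$ and let $Q$ be its spectral projection for the eigenvalues above $1/2$. Since $\|X-P\|^2=\|X\|^2+\operatorname{tr}(P(I-2X))$ for every projection $P$, no projection is closer to $X$ than $Q$. Hence
$$\|P-Q\|\le 2\|P-X\|\quad\text{for every projection }P. \tag{2}$$

### 2.2 Expansion and Gap Problems

We use the following four results.

**Cheeger's inequality** (Sinclair and Jerrum, 1989; Mihail, 1989). Let $(w_{ab})$ be a symmetric stochastic matrix, and let $\xi_1\ge\dots\ge\xi_n$ satisfy $\sum\xi_a=0$ and $\sum\xi_a^2=1$. Then for some $1\le j<n$,
$$\sum_{a\le j<b}w_{ab}\le\min(j,n-j)\Big(\sum_{a,b}w_{ab}(\xi_a-\xi_b)^2\Big)^{1/2}.$$

**Expanders** (see Papadimitriou and Yannakakis, 1991). There is a constant $\Delta_0$ such that, on any finite vertex set, one can build in polynomial time a loopless multigraph of degree at most $\Delta_0$ in which every set $S$ of at most half the vertices has at least $|S|$ outgoing edges. Consequently, if a labeling of the vertices disagrees across $k$ edges, at most $2k$ vertices differ from its most frequent label.

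**PCP theorem** (Dinur, 2007; Ben-Sasson and Sudan, 2008). There are a constant $\gamma_0\in(0,1)$ and a polynomial time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $t$ clauses, $s\le t\le s\operatorname{polylog}(s)$, which preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\gamma_0t$ output clauses. We also recall that ETH excludes deciding 3-SAT in time $2^{o(s)}$ (Impagliazzo et al., 2001).

**Kazhdan's property (T)** (see Bekka et al., 2008). Let $E_{ij}=I+e_ie_j^\top$, $i\ne j$, be the six elementary matrices of $SL_3(\mathbb Z)$. There is a constant $\kappa$ such that, for every finite-dimensional orthogonal representation $\rho$ of this group and every vector $v$, the squared distance from $v$ to the invariant vectors is at most $\kappa\sum_{i\ne j}\|\rho(E_{ij})v-v\|^2$.

## 3 Joint Block Diagonalization with Unknown Block Sizes

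### 3.1 Problem Formulation

Given $A_1,\dots,A_m\in\mathbb S^n$, define
$$\mathcal L(X)=\sum_{k=1}^m\|[A_k,X]\|^2 .$$
The function $\sqrt{\mathcal L}$ is a seminorm, and $\mathcal L(X)\le4\sum_k\|A_k\|_{\rm op}^2\|X\|^2$. If $(U\ V)$ is an orthogonal matrix and $P=UU^\top$, then $\mathcal L(P)=2\sum_k\|U^\top A_kV\|^2$. This is the usual least squares criterion, the total squared norm of the off-diagonal blocks.

**Objectives.** The error per separated dimension of a split is $h(P)=\mathcal L(P)/\mu(P)$. Our main objective is the first of
$$h^*=\min_{P\text{ split}}h(P),\qquad \mathcal L^*=\min_{P\text{ split}}\mathcal L(P),\qquad \mathcal L^*_{1/2}=\min_{\operatorname{rank}P=n/2}\mathcal L(P),$$
where the last one requires $n$ even. Merging blocks never increases the off-diagonal error, so $\mathcal L^*$ is also the squared distance to the nearest family with any nontrivial orthogonal block structure.

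**Comparison with quantum expansion.** If $\sum_kA_k^2=I$, then $\Phi(X)=\sum_kA_kXA_k$ is a unital quantum channel and $\mathcal L(P)=2\operatorname{tr}((I-P)\Phi(P))$. Thus $h^*/2$ is the edge expansion of $\Phi$.

### 3.2 Spectral Splitting

We first show that a matrix with small loss yields projections with small loss.

**Proposition 1.** *Let $X\in\mathbb S^n$ have eigenvalues $\xi_1\ge\dots\ge\xi_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Put $g_j=\xi_j-\xi_{j+1}$, $P_j=\sum_{a\le j}u_au_a^\top$ and $w_{ab}=\sum_k(u_a^\top A_ku_b)^2$. Then*
$$\sum_{j=1}^{n-1}g_j^2\,\mathcal L(P_j)\le\mathcal L(X)=\sum_{a,b}w_{ab}(\xi_a-\xi_b)^2 .$$

*Proof.* The identity follows by writing the commutators in the basis $(u_a)$. In the same way, $\mathcal L(P_j)=2\sum_{a\le j<b}w_{ab}$. For $a<b$ we have $\sum_{j=a}^{b-1}g_j^2\le(\xi_a-\xi_b)^2$, which gives the inequality. ∎

Algorithm 1 combines the eigenproblem of Maehara and Murota with a Cheeger sweep. Its main cost is one eigenproblem of size $O(n^2)$.

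> **Algorithm 1: Spectral splitting**
>
> **Input:** $A_1,\dots,A_m\in\mathbb S^n$.
> 1. $X\leftarrow$ a minimizer of $\mathcal L$ on $\{X\in\mathbb S^n:\operatorname{tr}X=0,\ \|X\|=1\}$.
> 2. $P_1,\dots,P_{n-1}\leftarrow$ the projections of Proposition 1.
> 3. **return** the $P_j$ with the smallest $h(P_j)$.

### 3.3 Theoretical Analysis

**Approximation guarantees.** The second bound below is Hastings's inequality in our normalization.

**Theorem 1.** *The output $\hat P$ of Algorithm 1 satisfies $h(\hat P)\le2(n-1)h^*$. If $\sum_kA_k^2\preceq I$, it also satisfies $h(\hat P)\le\sqrt{8h^*}$.*

*Proof.* For a split $P$ of rank $r$, let $P^\circ=P-(r/n)I$. Then $\mathcal L(P^\circ)=\mathcal L(P)$, and $\|P^\circ\|^2=r(n-r)/n$ lies between $\mu(P)/2$ and $\mu(P)$. Hence $\mathcal L(X)\le2h^*$.

Since $X=\sum_jg_jP_j^\circ$, Cauchy–Schwarz gives $1\le(n-1)\sum_jg_j^2\mu(P_j)$. Proposition 1 gives $h(\hat P)\sum_jg_j^2\mu(P_j)\le\mathcal L(X)$, and the first bound follows.

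If $\sum_kA_k^2\preceq I$, the rows of $w$ sum to at most $1$. Increase its diagonal to make it stochastic. Cheeger's inequality then gives $h(\hat P)\le2\sqrt{\mathcal L(X)}$. ∎

**Balanced splits.** A linear ratio is also possible with two large blocks.

**Theorem 2.** *For even $n$, one can find in polynomial time a split $P$ with $\mu(P)\ge n/100$ and $\mathcal L(P)\le400\,n\,\mathcal L^*_{1/2}$.*

*Proof.* Minimize $\sum_j\mathcal L(Y_j)$ over families of traceless symmetric matrices with $\sum_jY_j^2=I$. This is a semidefinite program in $\sum_j\operatorname{vec}(Y_j)\operatorname{vec}(Y_j)^\top$. Its value $v$ is at most $4\mathcal L^*_{1/2}$, because the single matrix $2P-I$ is feasible when $P$ has rank $n/2$.

Let $X=\sum_j\sigma_jY_j$, where the signs $\sigma_j$ are four-wise independent on a sample space of polynomial size (Alon et al., 1986). Put $a=\operatorname{tr}X^2/n$, $b=\operatorname{tr}X^4/n$ and $e=\mathcal L(X)/v$, with $e=0$ if $v=0$. Then $\mathbb Ea=1$ and $\mathbb Ee\le1$. The inequality $\operatorname{tr}(Y_iY_jY_iY_j)\le\operatorname{tr}(Y_i^2Y_j^2)$ gives the standard Khintchine bound $\mathbb Eb\le3$.

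By enumeration we find signs with $a-b/12-e/4\ge1/2$. For them, $b\le12a-6\le6a^2$ and $e\le4a$. Rescaling $X$, we obtain $a=1$, $b\le6$ and $\mathcal L(X)\le16\mathcal L^*_{1/2}$.

Let $\xi$ be a uniformly chosen eigenvalue of $X$. Hölder's inequality gives $\mathbb E|\xi|\ge6^{-1/2}$. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$,
$$1/5\le\mathbb E\max(\xi,0)\le1/10+\Pr(\xi>1/10)^{1/2}.$$
So at least $n/100$ eigenvalues exceed $1/10$, and likewise at least $n/100$ are below $-1/10$.

Clip the eigenvalues to $[-1/10,1/10]$. By the identity in Proposition 1, the loss does not increase. The new gaps sum to $1/5$ and vanish unless $\mu(P_j)\ge n/100$. Thus $\sum_jg_j^2\ge1/(25n)$, and Proposition 1 provides the required $P_j$. ∎

## 4 Hardness of Approximation

We reduce satisfiability first to a system of equations, then to a problem on block diagonal projections, and finally to a family of matrices. Throughout this section, $F$ is a 3-CNF formula with $s$ clauses.

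### 4.1 From Formulas to Equations

A *pair equation* has the form $x_a+x_b=x_{a'}+x_{b'}$, with four distinct unknowns taking values in $\{0,1\}$. The two constant assignments satisfy all pair equations. We write $|x|$ for the number of ones in $x$.

**Proposition 2.** *There are constants $\gamma\in(0,1)$ and $\Delta\ge2$ with the following property. From $F$ one can compute in polynomial time a system of pair equations in $M$ unknowns, $s\le M\le s\operatorname{polylog}(s)$, each occurring in between $1$ and $\Delta$ equations, such that:*

1. *If $F$ is satisfiable, there is a solution with $|x|=M/2$ for which the left-hand sides have average value $1$.*
2. *Otherwise, every $x$ violates at least $\gamma\min(|x|,M-|x|)$ equations.*

*Proof.* Apply the PCP theorem to obtain $t$ clauses. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the two constraints
$$\ell_1+\ell_2+w+w'=2,\qquad \neg w+\ell_3+f+w''=2,$$
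where $w,w',w''$ are fresh variables and $f$ is shared by all clauses. When $f=0$, the two constraints can be met exactly when the clause is true. Complementing all variables preserves each constraint, so we may always assume $f=0$. Thus all constraints can be met if $F$ is satisfiable, and otherwise at least $\gamma_0t$ of them fail.

Call each of the $8t$ literal occurrences a *site*. Give site $v$ two unknowns $y_v^+$ and $y_v^-$, intended to be the value of its variable and the complement. So $M=16t$. Let $l_v$ be $y_v^+$ or $y_v^-$ according to the sign of the literal, and let $\bar l_v$ be the other one. We impose:

- (a) $y_u^++y_u^-=y_v^++y_v^-$ for each edge $uv$ of an expander on all sites;
- (b) $y_u^++y_v^-=y_u^-+y_v^+$ for each variable and each edge $uv$ of an expander on its sites;
- (c) $l_1+l_2=\bar l_3+\bar l_4$ and $\bar l_1+\bar l_2=l_3+l_4$ for each constraint with sites $1,2,3,4$.

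We can take $\Delta=2\Delta_0+1$. If $F$ is satisfiable, the intended values solve the system. The left-hand sides in (a) and (b) equal $1$, and the two in (c) add up to $2$. This proves the first claim.

Now let $F$ be unsatisfiable, and suppose $x$ violates $\nu=\nu_a+\nu_b+\nu_c$ equations of the three types. The sum $y_v^++y_v^-$ takes its most frequent value at all but $2\nu_a$ sites. If this value is $0$ or $2$, then $\min(|x|,M-|x|)\le4\nu$.

Suppose this value is $1$. Equation (b) says that $y^+-y^-$ agrees at $u$ and $v$. Set a variable to $1$ if the most frequent value of this difference among its sites is $1$, and to $0$ otherwise. All but $2\nu_a+2\nu_b$ sites then carry the intended values for this assignment. A constraint is met if its four sites do so and its equations (c) hold. Hence $\gamma_0t\le2\nu_a+2\nu_b+\nu_c$, so $\nu\ge\gamma_0M/32$. Both cases give the second claim with $\gamma=\gamma_0/16$. ∎

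### 4.2 From Equations to Projections

Fix an integer $L\ge2$. Let $N$ be the number of equations, so that $M/4\le N\le\Delta M/4$.

**Cells.** We take one coordinate for each unknown, and it forms a *cell* by itself. For each equation $e$ and each $1\le j\le L-1$, we add a cell with two coordinates $(e,j,1)$ and $(e,j,2)$. The total number of coordinates is $n_0=M+2(L-1)N$. It satisfies $n_0=\Theta(LM)$ and $n_0\ge LN$. Let $\mathcal C\subset\mathbb S^{n_0}$ be the space of matrices that are block diagonal with respect to the cells.

**Chains.** If $e$ is the equation $x_a+x_b=x_{a'}+x_{b'}$, we use $(e,0,1)$, $(e,0,2)$, $(e,L,1)$, $(e,L,2)$ as other names for the coordinates $a,b,a',b'$. For $X\in\mathcal C$ and $0\le j\le L$, let $X_{e,j}$ be the $2\times2$ submatrix on $(e,j,1),(e,j,2)$. The end matrices $X_{e,0}$ and $X_{e,L}$ are diagonal. Define
$$T_e(X)=\sum_{j=0}^{L-1}\|X_{e,j}-X_{e,j+1}\|^2,\qquad T(X)=\sum_eT_e(X).$$

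**Proposition 3.** *If $F$ is satisfiable, some projection $Q\in\mathcal C$ of rank $n_0/2$ has $T(Q)\le5n_0/L^2$. Otherwise, every split $Q\in\mathcal C$ satisfies*
$$T(Q)\ge\max\Big(1,\ \frac{\gamma\,\mu(Q)}{2\Delta L}\Big).$$

*Proof.* In the first case, place the solution $x$ from Proposition 2 on the cells of the unknowns. If an equation has $(x_a,x_b)=(x_{a'},x_{b'})$, keep $Q_{e,j}$ constant along its chain. Otherwise $(x_{a'},x_{b'})=(x_b,x_a)$. We then let $Q_{e,j}$ be $\operatorname{diag}(x_a,x_b)$ conjugated by the rotation of angle $\pi j/(2L)$, which matches both ends. This gives
$$T_e(Q)=2L\sin^2\frac{\pi}{2L}\le\frac5L .$$
So $T(Q)\le5N/L\le5n_0/L^2$. The rank of $Q$ is $M/2+(L-1)N=n_0/2$.

In the second case, let $x\in\{0,1\}^M$ list the entries of $Q$ on the cells of the unknowns. Replacing $Q$ by $I-Q$ if needed, assume $|x|\le M/2$. Applying (1) along a chain gives
$$|\operatorname{rank}Q_{e,j}-(x_a+x_b)|\le T_e(Q)\qquad(0\le j\le L). \tag{3}$$
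Taking $j=L$ shows that each violated equation has $T_e(Q)\ge1$. Hence $|x|\le T(Q)/\gamma$. Summing (3) over the cells,
$$\operatorname{rank}Q\le|x|+(L-1)\big(\Delta|x|+T(Q)\big)\le\frac{2\Delta L}{\gamma}\,T(Q).$$
Finally, if $T(Q)<1$, no equation is violated, so $x=0$. Then (3) gives $Q=0$, which is not a split. ∎

### 4.3 From Projections to Matrices

It remains to remove the restriction $Q\in\mathcal C$. For a given family, we call a subspace $\mathcal V\subseteq\mathbb S^n$ *$\alpha$-connected* if every split $Q\in\mathcal V$ satisfies $\mathcal L(Q)\ge\alpha(1+\mu(Q)/L)$. The next proposition transfers this property to a larger space.

**Proposition 4.** *Let $\mathcal V\subseteq\mathcal V'$ be subspaces of $\mathbb S^n$, where $\mathcal V$ contains the spectral projections of its elements. Suppose that, for some $K\ge1$,*
$$\mathcal L(X)\le K\|X\|^2\ \text{ on }\mathbb S^n,\qquad \operatorname{dist}(X,\mathcal V)^2\le K\mathcal L(X)\ \text{ on }\mathcal V' .$$
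*If $\mathcal V$ is $\alpha$-connected with $0<\alpha\le1$, then $\mathcal V'$ is $\alpha/(14K^2)$-connected.*

*Proof.* Let $P\in\mathcal V'$ be a split. Applying (2) to the point of $\mathcal V$ nearest to $P$ gives a projection $Q\in\mathcal V$ with $\|P-Q\|^2\le4K\mathcal L(P)$. Therefore
$$\mathcal L(Q)\le2\mathcal L(P)+2K\|P-Q\|^2\le10K^2\mathcal L(P).$$
If $Q$ is a split, (1) gives
$$1+\mu(P)/L\le\mathcal L(Q)/\alpha+\|P-Q\|^2\le14K^2\mathcal L(P)/\alpha .$$
If $Q$ is $0$ or $I$, then (1) gives $1+\mu(P)/L\le2\mu(P)\le8K\mathcal L(P)$. ∎

We can now state the reduction.

**Theorem 3.** *There are absolute constants $c>0$ and $m_0$ with the following property. From $F$ and $L\ge2$ one can compute, in time polynomial in $s$ and $L$, a family of rational symmetric matrices of size $n=\Theta(LM\log(LM))$ such that:*

1. *If $F$ is satisfiable, some projection of rank $n/2$ has $\mathcal L(P)\le10n/L^2$.*
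2. *Otherwise, every split has $\mathcal L(P)\ge c\,(1+\mu(P)/L)$.*

*The family can be taken in either of two forms: $m_0$ symmetric signed permutation matrices divided by $\sqrt{m_0}$, or two matrices with $A_1^2+A_2^2\preceq I$.*

*Proof.* We build three groups of matrices. The first computes $T$, and the other two penalize departure from the cell structure.

*Swaps.* The *link* $(e,j)$, $0\le j<L$, exchanges $(e,j,i)$ with $(e,j+1,i)$ for $i=1,2$. Each link shares coordinates with at most $2\Delta-1$ others. Color the links greedily with $2\Delta$ colors so that links of one color are disjoint. Let $S_r$ be the symmetric permutation matrix that performs all links of color $r$.

The four coordinates of a link form a union of cells. So for $X\in\mathcal C$, conjugation by $S_r$ exchanges $X_{e,j}$ and $X_{e,j+1}$ on each link of color $r$ and changes nothing else. Hence
$$\sum_r\|[S_r,X]\|^2=2T(X)\qquad(X\in\mathcal C). \tag{4}$$

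*Cell labels.* Let $p$ be the smallest prime with $d:=p^2+p+1\ge8\ln(n_0+2)$. Then $d\ge7$, and $d=\Theta(\log n_0)$ by Bertrand's postulate. Give each cell a word in $\{\pm1\}^d$ at Hamming distance at least $d/4$ from the words of the other cells and from the two constant words. By Hoeffding's inequality, each word excludes at most a fraction $e^{-d/8}$ of the candidates. A greedy search therefore succeeds, in time polynomial in $n_0$.

Let $z_i$ be the word of the cell containing coordinate $i$. Let $Z$ be the diagonal matrix on $\mathbb R^{n_0}\otimes\mathbb R^d$ with entry $z_i(\omega)$ at $(i,\omega)$.

*Mixing.* Identify the $d$ indices $\omega$ with the points of the projective plane over $\mathbb F_p$. Each $g\in GL_3(\mathbb Z)$ acts on them by a permutation matrix $\Pi(g)$. Let $D_i=I-2e_ie_i^\top$. The nine matrices $D_i$ and $D_iE_{ij}$ square to $I$, so their permutation matrices are symmetric.

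*The first family.* Let $n=n_0d$, and let $G_1,\dots,G_{m_0}$ list the matrices
$$S_r\otimes I,\qquad Z,\qquad I\otimes\Pi(D_i),\qquad I\otimes\Pi(D_iE_{ij}),$$
padded with identities so that $m_0$ is a perfect square. Their loss satisfies $\mathcal L(W)\le4m_0\|W\|^2$. Consider the spaces
$$\mathcal V_0=\{X\otimes I:X\in\mathcal C\}\ \subseteq\ \mathcal V_1=\{X\otimes I+Y\otimes(J-I):X,Y\in\mathbb S^{n_0}\}\ \subseteq\ \mathbb S^n .$$

Elements of $\mathcal V_0$ commute with $Z$ and with every $I\otimes\Pi(g)$. So (4) gives $\mathcal L(X\otimes I)=2d\,T(X)$ for $X\in\mathcal C$. Proposition 3 now yields the first claim. If $F$ is unsatisfiable, it shows that $\mathcal V_0$ is $\gamma/(2\Delta)$-connected, since $\mu(Q\otimes I)=d\,\mu(Q)$.

Let $W=X\otimes I+Y\otimes(J-I)\in\mathcal V_1$, and let $X_{\mathcal C}$ be the block diagonal part of $X$. If $i$ and $j$ lie in different cells, $z_i$ and $z_j$ differ in at least $d/4$ places. Also, each word contains each sign at least $d/4$ times. So for all $i,j$ there are at least $d(d/4-1)\ge d(d-1)/8$ ordered pairs $\omega\ne\omega'$ with $z_i(\omega)\ne z_j(\omega')$. Each entry of $W$ joining opposite signs contributes four times its square to $\|[Z,W]\|^2$. Therefore
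$$\|[Z,W]\|^2\ge d\,\|X-X_{\mathcal C}\|^2+\tfrac12d(d-1)\|Y\|^2\ge\tfrac12\|W-X_{\mathcal C}\otimes I\|^2 .$$
Thus $\operatorname{dist}(W,\mathcal V_0)^2\le2\mathcal L(W)$ on $\mathcal V_1$.

The group $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_p)$, which acts transitively on ordered pairs of distinct points of the plane. Hence $\mathcal V_1$ is exactly the space of symmetric matrices commuting with all $I\otimes\Pi(g)$, $g\in SL_3(\mathbb Z)$. In particular, like $\mathcal V_0$, it contains the spectral projections of its elements.

Apply property (T) to the action on $\mathbb S^n$ by conjugation. We have $E_{ij}=D_i(D_iE_{ij})$, and $\|[GH,W]\|\le\|[G,W]\|+\|[H,W]\|$ for orthogonal $G,H$. So
$$\operatorname{dist}(W,\mathcal V_1)^2\le\kappa\sum_{i\ne j}\|[I\otimes\Pi(E_{ij}),W]\|^2\le4\kappa\,\mathcal L(W)\qquad(W\in\mathbb S^n).$$
If $F$ is unsatisfiable, two applications of Proposition 4 show that $\mathbb S^n$ is $\alpha$-connected for an absolute constant $\alpha\in(0,1]$. Dividing the matrices by $\sqrt{m_0}$ divides all losses by $m_0$ and gives the first form.

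*Two matrices.* On $\mathbb R^{m_0}\otimes\mathbb R^n$, let
$$B_1=\operatorname{diag}(1,\dots,m_0)\otimes I,\qquad B_2=\bigoplus_kG_k+(J-I)\otimes I,$$
and let $\mathcal L'$ be their loss. Both have operator norm at most $m_0$. We have $\mathcal L'(I\otimes W)=\sum_k\|[G_k,W]\|^2$, so the first claim carries over. If $F$ is unsatisfiable, the space $\{I\otimes W:W\in\mathbb S^n\}$ is $\alpha/m_0$-connected.

For a block diagonal matrix $W=\bigoplus_kW_k$, the $(k,l)$ block of $[B_2,W]$ is $W_l-W_k$ when $k\ne l$. Hence $\|W-I\otimes W_1\|^2\le\mathcal L'(W)$. For an arbitrary symmetric $W$, the $(k,l)$ block of $[B_1,W]$ is $(k-l)W_{kl}$. Hence its squared distance to the block diagonal matrices is at most $\mathcal L'(W)$. Two more applications of Proposition 4, with $K=8m_0^2$, give the second claim. We finish by taking $A_k=B_k/(2m_0)$. ∎

### 4.4 Optimality of the Guarantees

Our main result follows by choosing the chain length.

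**Theorem 4.**

1. *For every $\varepsilon>0$, it is NP-hard to approximate any of $h^*$, $\mathcal L^*$ and $\mathcal L^*_{1/2}$ within a factor $n^{1-\varepsilon}$, even for two matrices. It is also NP-hard to find a split, of any rank, with loss at most $n^{1-\varepsilon}\mathcal L^*_{1/2}$.*
2. *Under ETH, none of these tasks can be solved in polynomial time with the factor $n/\log^6n$.*
3. *There is an absolute constant $c'>0$ such that, for every sufficiently small fixed $\delta>0$, it is NP-hard to distinguish $h^*\le\delta$ from $h^*\ge c'\sqrt\delta$. This holds for both forms of family in Theorem 3.*

*Proof.* In Theorem 3, a satisfiable formula gives $h^*\le20/L^2$ and $\mathcal L^*\le\mathcal L^*_{1/2}\le10n/L^2$. An unsatisfiable formula gives $h^*\ge c/L$ and $\mathcal L^*_{1/2}\ge\mathcal L^*\ge c$. Since $L\le n$, each task in the first claim has a gap of at least
$$\frac{cL^2}{20n}=\Omega\Big(\frac{n}{M^2\log^2n}\Big).$$

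For the first claim, take $L=M^{\lceil4/\varepsilon\rceil}$. The reduction runs in polynomial time and $M^2\le n^{\varepsilon/2}$, so the gap exceeds $n^{1-\varepsilon}$ for large $s$.

For the second, take $L=2^{\lceil M^{2/3}\rceil}$. Then $n=2^{o(s)}$ and $M=O(\log^{3/2}n)$, so the gap is $\Omega(n/\log^5n)$.

For the third, take $L=\lceil\sqrt{20/\delta}\,\rceil\le6/\sqrt\delta$ and $c'=c/6$. ∎

Thus the exponent of $n$ in Theorems 1 and 2 is optimal, and the bound $\sqrt{8h^*}$ is optimal up to a constant factor. The latter statement applies to the edge expansion of quantum channels with a bounded number of Kraus operators.

## 5 Extension to Independent Subspace Analysis

We now show that the difficulty remains under a likelihood criterion with no orthogonality constraint. Suppose a centered Gaussian vector $x$ is observed in three environments, with covariances $\Sigma_0,\Sigma_1,\Sigma_2$. For an invertible matrix $(U\ V)$ with two nonempty blocks, let $\mathcal I_k$ be the mutual information between $U^\top x$ and $V^\top x$ in environment $k$. The sum $\mathcal I=\mathcal I_0+\mathcal I_1+\mathcal I_2$ is the maximum likelihood contrast of second-order independent subspace analysis (Lahat et al., 2012). With only two environments its minimum would be $0$, since two positive definite matrices are simultaneously diagonalizable by congruence.

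**Theorem 5.** *For every $\varepsilon>0$, it is NP-hard to approximate the infimum of $\mathcal I$ within a factor $n^{1-\varepsilon}$, even when the three covariances are known exactly and have eigenvalues in $[3/4,5/4]$.*

*Proof.* Take the pair $A_1,A_2$ from Theorem 3, and set $\Sigma_0=I$ and $\Sigma_k=I+A_k/4$. The contrast depends only on the column spaces of $U$ and $V$, so assume that each has orthonormal columns. We have $\mathcal I_k=-\frac12\sum_i\ln(1-\rho_i^2)$, where the canonical correlations $\rho_i$ are the singular values of
$$(U^\top\Sigma_kU)^{-1/2}\,U^\top\Sigma_kV\,(V^\top\Sigma_kV)^{-1/2}.$$
In particular, $\mathcal I_k\ge\frac12(4/5)^2\|U^\top\Sigma_kV\|^2\ge\frac14\|U^\top\Sigma_kV\|^2$.

Let $P=UU^\top$. The projections $VV^\top$ and $I-P$ have the same rank, so $\|VV^\top-(I-P)\|^2=2\|U^\top V\|^2$. For $k=1,2$ we get
$$\tfrac14\|PA_k(I-P)\|=\|P\Sigma_k(I-P)\|\le\|U^\top\Sigma_kV\|+2\|U^\top V\|\le6\sqrt{\mathcal I}.$$
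Hence $\mathcal L(P)\le2304\,\mathcal I$.

Conversely, given a split $P$, let $U$ and $V$ be orthonormal bases of its range and kernel. Then $\mathcal I_0=0$. For $k=1,2$ we have $\rho_i\le1/3$ and $\sum_i\rho_i^2\le\|U^\top A_kV\|^2/9$. Since $-\ln(1-\rho^2)\le\frac98\rho^2$ in this range, $\mathcal I\le\mathcal L(P)/32$.

So $\inf\mathcal I$ is within constant factors of $\mathcal L^*$. The reduction in Theorem 4, applied with $\varepsilon/2$, finishes the proof. ∎

## 6 Conclusion

We showed that spectral splitting is essentially the best efficient method, in the worst case, for joint block diagonalization with unknown block sizes. For the error per separated dimension, its linear ratio has the optimal exponent and its square root loss is optimal up to a constant, unless P = NP. The same exponent is optimal for approximately balanced splits. For the unnormalized objective $\mathcal L^*$ our bounds do not meet: the lower bound is $n^{1-\varepsilon}$, while Theorem 1 gives a ratio $n^2$.
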